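# The Sharp Coherence Threshold for Regularized Modified Basis Pursuit with Randomly Active Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized modified basis pursuit (reg-mod-BP) reconstructs a sparse vector using a support estimate $T$ and box constraints on $T$. We determine how large $T$ can be when the measurement matrix is known only to have small coherence $\mu$ and polynomially many columns in $1/\mu$. Suppose that the constraints are active independently, at each end of the box with probability at least a constant $p$. For every fixed $T$ with
$$|T|\le(1-\varepsilon)\frac{p}{1-p}\,\mu^{-2},$$
recovery is exact with high probability, and is stable in $\ell_\infty$. The estimate $T$ may miss on the order of $1/(\mu\log(1/\mu))$ arbitrary entries. It may instead miss on the order of $1/(\mu^2\log^3(1/\mu))$ independent random entries, if each sign has probability bounded below $1/2$. The constant $p/(1-p)$ is optimal for every $p\le 1/2$. The main step is a sharp threshold for the linear independence of randomly sampled incoherent vectors, with no logarithmic loss and no assumption on the spectral norm.

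## I. Introduction

This paper gives an exact recovery condition for reg-mod-BP that can be checked from the pairwise inner products of the columns of the matrix, and shows that its constant cannot be improved. Reg-mod-BP was analyzed by Lu and Vaswani [1]. It adds to modified compressive sensing (mod-CS) [2] the requirement that the solution stay within $\rho$ of a prior estimate on $T$. The motivating application is recursive reconstruction of quantized signals, where the previous frame supplies the prior and many of the constraints are active.

Lu and Vaswani showed that active constraints weaken the sufficient conditions of mod-CS. They also noted that their conditions depend on the signal and take exponential time to evaluate. Those conditions still require all sets of $|T|$ columns to be linearly independent. The coherence $\mu$ can certify this only for $|T|=O(1/\mu)$. For a matrix with $n$ rows and at least $2n$ columns, that means $|T|=O(\sqrt n)$. The same *square-root bottleneck* limits the deterministic coherence guarantees for basis pursuit (BP) [3] and for recovery with support knowledge [4].

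The usual way past the bottleneck is to draw the support at random [5], [6]. Partly arbitrary supports were treated in [7], [8], and non-uniform random supports by Ruetz and Schnass [9]. These results lose a logarithmic factor and assume a bound on a spectral norm.

Sharp thresholds are known under stronger assumptions on the matrix. They are available for Gaussian matrices [10], and for pure box constraints when the matrix is in general position [11], [12]. Recently, Chen et al. [13] obtained the Gaussian threshold for BP, on uniformly random supports of proportional size, for matrices whose centered row-space projection is flat. Small coherence implies none of these assumptions.

We show that random activity of the constraints is enough to pass the bottleneck. The matrix and the set $T$ are arbitrary, and the columns indexed by $T$ may be linearly dependent. With activity probability $p$ at each end, and sufficiently few misses, the worst-case threshold is $|T|\mu^2=p/(1-p)$.

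Sec. II gives the model. Sec. III states the results and key lemmas and proves recovery. Sec. IV constructs the matrices that show sharpness, and Sec. V concludes. The lemmas are proved in the Appendix.

### A. Notation and Problem Definition

Throughout, $A$ is a real $n\times m$ matrix with unit columns $A_i$. A prime denotes transpose, and
$$|A_i'A_j|\le\mu\quad(i\ne j),\qquad L:=\log(1/\mu).$$
We write $A_S$ for the columns in $S$, $G=A'A$ and $G_S=A_S'A_S$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $e_j$ is a coordinate vector.

We observe $y=Ax$. We are given a set $T$ of size $k$, a number $\rho>0$, and an estimate $\tilde x_T$ with $\|x_T-\tilde x_T\|_\infty\le\rho$. The set of misses is $\Delta=\operatorname{supp}(x)\setminus T$.

A set is *sampled with probabilities* $(q_i)$ if it contains each $i$ independently with probability $q_i$. Its *centered weights* are
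$$\theta_i=\begin{cases}1,& i\text{ is sampled},\\ -q_i/(1-q_i),&\text{otherwise},\end{cases}\qquad \Theta=\operatorname{diag}(\theta_i).$$
They have mean zero and variance $q_i/(1-q_i)$. A *$\kappa$-thinning* of a set keeps each of its elements independently with probability $\kappa$.

Positive constants $c,C$ depend only on the parameters $\varepsilon,b$ below, and $\mu$ is sufficiently small in terms of these. In proofs, "with high probability" (w.h.p.) means with failure probability at most $\mu^{b'}$. Here $b'$ can be any prescribed constant, at the cost of changing $c$ and $C$.

## II. Reg-mod-BP with Randomly Active Constraints

The program of [1] is
$$\min_\beta\|\beta_{T^c}\|_1\quad\text{subject to}\quad A\beta=y,\quad\|\beta_T-\tilde x_T\|_\infty\le\rho.\tag{1}$$
For $i\in T$, set $s_i=\pm1$ if $x_i-\tilde x_i=\pm\rho$, and $s_i=0$ otherwise. We assume that
$$\text{the }s_i\text{ are independent},\qquad \Pr(s_i=1)\ge p_i,\qquad\Pr(s_i=-1)\ge p_i.\tag{2}$$
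Nothing else is assumed about the values on $T$. For example, independent errors that are uniform on $r$ quantization levels from $-\rho$ to $\rho$ give $p_i=1/r$.

The following count motivates the threshold when all $p_i=p$. By Lemma 1 below, the constraints act like deleting a random fraction $p$ of the columns of $A_T$. The Welch bound [14] gives
$$\operatorname{rank}A_T\ge\frac{(\operatorname{tr}G_T)^2}{\|G_T\|_F^2}\ge\frac{k}{1+k\mu^2}.$$
The last quantity exceeds $(1-p)k$ exactly when $k\mu^2<p/(1-p)$. A rank bound only shows that *some* subset of that size is independent. Our task is to show that a random subset is independent, and well enough conditioned to handle the misses.

## III. Exact Reconstruction Conditions

### A. Exact Reconstruction Result

**Theorem 1 (Exact and stable recovery).** Fix $\varepsilon\in(0,1/2]$ and $b\ge1$. There are $c_0,C_0,\mu_0>0$, depending only on $\varepsilon,b$, such that the following holds. Let $\mu\le\mu_0$ and $m\le\mu^{-b}$. Let $T$ be any fixed set for which (2) holds with $p_i\ge\varepsilon$ and
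$$\mu^2\sum_{i\in T}\frac{1-p_i}{p_i}\le1-\varepsilon.\tag{3}$$
Assume one of the following.

- **(M1)** $|\Delta|\le c_0/(\mu L)$. The locations and values of the misses are arbitrary and may depend on $s$.
- **(M2)** The variables $\operatorname{sgn}(x_j)$, $j\notin T$, are independent of each other and of $s$. Both $\Pr(x_j>0)$ and $\Pr(x_j<0)$ are at most $\pi_j\le(1-\varepsilon)/2$, where $\sum_j\pi_j\le c_0/(\mu^2L^3)$.

Then, with probability at least $1-\mu^b$, every $\beta$ with $\|\beta_T-\tilde x_T\|_\infty\le\rho$ and $\|\beta_{T^c}\|_1\le\|x_{T^c}\|_1$ satisfies
$$\|\beta-x\|_\infty\le C_0\sqrt L\,\|A(\beta-x)\|_2.\tag{4}$$
In particular, $x$ is the unique minimizer of (1).

The main ingredient is the next theorem. It places no restriction on $m$ or on $\|A\|$.

**Theorem 2 (Random columns up to the Welch bound).** Fix $\varepsilon\in(0,1/2]$ and $b\ge1$, and let $\mu\le\mu_0(\varepsilon,b)$. Sample $S$ with probabilities $q_i\le1-\varepsilon$ satisfying
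$$\mu^2\sum_i\frac{q_i}{1-q_i}\le1-\varepsilon.\tag{5}$$
Then $\lambda_{\min}(G_S)\ge c/L$ with probability at least $1-\mu^b$.

**Theorem 3 (Sharpness).**

(a) For every $p\in(0,1)$ and $\eta>0$, there are matrices with $\mu\to0$ and $m\mu^2\le(1+\eta)p/(1-p)$ that have the following properties.

- Columns sampled with probability $1-p$ are linearly dependent with probability tending to one.
- If $p\le1/2$, $T=\{1,\dots,m\}$, and the $s_i$ are independent with $\Pr(s_i=1)=\Pr(s_i=-1)=p$, then the probability that $x$ is the unique minimizer of (1) tends to zero.

(b) For every $q\in(0,1)$ and $\chi>0$, there are matrices with $\mu\to0$ and $m\mu^2\to\chi$ such that sampling with probability $q$ gives $\lambda_{\min}(G_S)\le C(q,\chi)/L$ with probability tending to one.

Thus the constant $1$ in (3) and (5) is optimal at every common value of the probabilities, and the order $1/L$ in Theorem 2 is optimal too.

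**Remark 1 (Comparison with mod-CS and with [1]).** Let $n$ be a power of four, and let $A$ consist of the identity and the normalized Walsh–Hadamard matrix. Then $\mu=n^{-1/2}$, and some $2\sqrt n$ columns are dependent. If $T$ contains them, mod-CS never has a unique solution, and the conditions of [1] fail. Theorem 1 covers such sets $T$ up to size $(1-\varepsilon)np/(1-p)$.

**Remark 2 (Applicability).** For $n$ a power of four, there are explicit unions of $n/2+1$ real orthonormal bases with $\mu=n^{-1/2}$ [15]. With $r$ equally likely error levels, (3) then reads $n\ge(r-1)k/(1-\varepsilon)$, with no logarithmic factor. Complex measurements of real signals are also covered, since stacking real and imaginary parts does not increase the coherence.

**Remark 3 (Noise and recursive reconstruction).** Suppose $\|y-Ax\|_2\le\xi$, and relax the equality in (1) to $\|y-A\beta\|_2\le\xi$. By (4), every minimizer is within $2C_0\sqrt L\,\xi$ of $x$ in $\ell_\infty$. If $x$ has integer entries and $\xi<1/(4C_0\sqrt L)$, rounding returns $x$.

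Now consider an integer sequence $x^{(t)}$ with $x^{(0)}$ known, and take $\tilde x=x^{(t-1)}$ and $T=\operatorname{supp}x^{(t-1)}$. Suppose the hypotheses of Theorem 1 hold at each time, conditionally on the past. By a union bound, one fixed matrix recovers the first $\tau$ frames exactly with probability at least $1-\tau\mu^b$. Under (M1), the new support entries may be chosen by an adversary who knows the matrix.

**Remark 4 (Computation complexity).** The coherence can be computed in $O(nm^2)$ operations. Condition (3) involves the signal only through the $p_i$.

### B. Proofs of Theorems 1 and 2: Key Lemmas

The first lemma converts sign constraints into deletions. Call $z\in\mathbb R^T$ *compatible with $s$* if $z_i\in s_i[0,\infty)$ for all $i$. In particular, $z_i=0$ when $s_i=0$.

**Lemma 1.** Let $\mathcal K\subseteq\mathbb R^T$ be convex. Let the $s_i$ be independent with $\Pr(s_i=1)=\Pr(s_i=-1)=p_i$, and sample $S\subseteq T$ with probabilities $1-p_i$. Then
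$$\Pr(\text{some }z\in\mathcal K\text{ is compatible with }s)=\Pr(\text{some }z\in\mathcal K\text{ has }z_S=0).$$

This is a weighted form of the classical orthant count for convex sets; see Lawrence [16]. Anthony [17] uses a related passage from signs to erasures.

The second lemma removes small eigenvalues, provided their eigenspace has little weight on every coordinate.

**Lemma 2.** Let $P$ be the spectral projection of $G_E$ onto $[0,\eta]$, and suppose $P_{jj}\le\alpha$ for all $j$. A $\kappa$-thinning $S$ of $E$ satisfies $\lambda_{\min}(G_S)\ge\eta(1-\kappa)/2$, except with probability at most $|E|e^{-(1-\kappa)/(8\alpha)}$.

The remaining lemmas produce the sharp constant. In them we write $a_i=q_i/(1-q_i)$ and assume
$$\varepsilon\le q_i\le1-\varepsilon,\qquad\mu^2\sum_ia_i\le1-\varepsilon,\qquad m\ge\varepsilon\mu^{-2}.\tag{6}$$
Then $c\le m\mu^2\le C$. Put $\omega=e^{-\sqrt L/10}$.

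The main obstacle is that $\|G\|$ can be of order $\sqrt m$. Removing the large eigenvalues might destroy the entrywise bound on $G$. Positive semidefiniteness prevents this, up to a small error.

**Lemma 3.** Under (6), there is an orthogonal projection $\Pi$ such that $A'\Pi A=I+B+F$, where $B$ is symmetric with zero diagonal and
$$|B_{ij}|\le3\mu,\qquad\max_i\sum_ja_jB_{ij}^2\le1-\frac\varepsilon2,\qquad\|B\|\le\omega\sqrt m,\qquad\|F\|_F\le\omega\sqrt m.$$

Let $\Theta$ hold the centered weights of $S$. The matrices $I+B$ and $I+\Theta B$ have the same rows in $S$, and we approximately invert the second by a Neumann series. Mean-zero corrections of this kind also underlie the golfing scheme [18]. Here the same weights are reused in every term.

**Lemma 4.** Under (6), let $B_t=B(\Theta B)^{t-1}$ for $t\ge1$. For every fixed vector $f$,
$$\mathbb E\|B_t\|_F^2\le Cm(1-\varepsilon/2)^t+(Ct)^{2t}\omega m,\tag{7}$$
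$$\mathbb E\|f'\Theta B_t\|_2^2\le(Ct)^{2t}\|f\|_2^2.\tag{8}$$

**Lemma 5.** Under (6), a set $S$ sampled with probabilities $(q_i)$ satisfies $\operatorname{tr}(G_S+L^{-2}I)^{-1}\le Cm$ w.h.p.

### C. Proof of Theorem 2

Lemma 5 controls an average over the eigenvalues. We use two further slight thinnings to control all of them. Extra thinning is similarly used to obtain exact recovery in [13] and [19].

*Reduction to (6).* An index with $q_i<\varepsilon/4$ can be sampled in two rounds, first with probability $4q_i/\varepsilon$ and then with probability $\varepsilon/4$. After the first round, the left side of (5) has expectation at most
$$\frac{1-\varepsilon}{1-\varepsilon/4}\le1-\frac{3\varepsilon}4.$$
Its random terms are independent and lie in $[0,\mu^2]$. By Chernoff's inequality it is at most $1-\varepsilon/2$ w.h.p. Condition on such an outcome.

Append $\lfloor\varepsilon/(4\mu^2)\rfloor$ orthonormal columns in new dimensions, each with sampling probability $1/2$. This cannot increase the smallest eigenvalue. Now choose a constant $\kappa<1$ so close to one that the probabilities $q_i/\kappa^2$ satisfy (6), with $\varepsilon/10$ in place of $\varepsilon$. Sample $S_0$ with these probabilities. Let $S_1$ be a $\kappa$-thinning of $S_0$, and let $S$ be a $\kappa$-thinning of $S_1$.

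*First thinning.* Put $\delta=L^{-2}$ and $\Sigma=(G_{S_0}+\delta I)^{-1}$. By Lemma 5, we may condition on an $S_0$ with $\operatorname{tr}\Sigma\le Cm$. Let $\Theta$ now hold the centered weights of $S_1$ within $S_0$. For $j\in S_0$, define
$$g_j=(G_{S_0}-I)e_j,\qquad w_j=A_j-A_{S_0}\Sigma\Theta g_j.$$
Then $\|g_j\|_\infty\le\mu$, and
$$A_{S_0}'w_j=e_j+(I-\Theta)g_j+\delta\Sigma\Theta g_j.\tag{9}$$
The middle term vanishes on $S_1$.

We use the following consequence of the Hanson–Wright inequality [20, Theorem 2.1]. If $\theta$ has i.i.d. bounded centered entries and $M$ is fixed, then
$$\|M\theta\|_2\le C(\|M\|_F+t\|M\|)$$
with probability at least $1-2e^{-t^2}$, where $C$ depends only on the law of the entries. We apply it to two matrices.

- For $M=A_{S_0}\Sigma\operatorname{diag}(g_j)$, we have $\|M\|_F^2\le\mu^2\operatorname{tr}\Sigma\le C$ and $\|M\|\le\mu L$.
- For $M=\delta\Sigma\operatorname{diag}(g_j)$, we have $\|M\|_F^2\le\mu^2\delta\operatorname{tr}\Sigma\le C/L^2$ and $\|M\|\le\mu$.

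Taking $t=L$, we obtain w.h.p., for all $j$,
$$\|w_j\|_2\le C,\qquad\|\delta\Sigma\Theta g_j\|_2\le C/L.$$
Let $P$ be the spectral projection of $G_{S_1}$ onto $[0,\eta]$. Since $\|PA_{S_1}'\|\le\sqrt\eta$, equation (9) gives
$$P_{jj}=\|Pe_j\|_2^2\le C(\eta+L^{-2})\qquad(j\in S_1).$$

*Second thinning.* Apply Lemma 2 with $\eta=c_1/L$. Since $m\le C\mu^{-2}$, a sufficiently small constant $c_1$ makes its failure probability smaller than any prescribed power of $\mu$. Hence $\lambda_{\min}(G_S)\ge c/L$ w.h.p. ∎

### D. Proof of Theorem 1

Put $u=c_0/(\mu^2L^3)$. The constants $C$ below do not depend on $c_0\le1$. We choose $c_0$ after them, and $\mu_0$ last.

*Coupling.* By independently setting some $s_i$ to zero, we may assume equality in (2). This only discards constraints.

Under (M2), we can similarly extend the signs of the misses to independent variables $\sigma_j\in\{0,\pm1\}$, $j\notin T$, independent of $s$. They satisfy $\Pr(\sigma_j=1)=\Pr(\sigma_j=-1)=\pi_j$, and $\sigma_j=\operatorname{sgn}(x_j)$ on $\Delta$. Let $D=\operatorname{supp}\sigma$. Under (M1), put $\pi_j=0$ and $D=\emptyset$. In both cases let $O=(T\cup D)^c$.

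*Sampling.* Set $q_i=1-p_i$ on $T$ and $q_j=2\pi_j$ off $T$. The left side of (5) is at most $1-\varepsilon+2\mu^2u/\varepsilon\le1-\varepsilon/2$. For a constant $\kappa<1$ close to one, Theorem 2 therefore applies to the probabilities $q_i/\kappa$, with $\varepsilon/4$ in place of $\varepsilon$.

Sample $E$ with these probabilities, and let $S$ be a $\kappa$-thinning of $E$, with centered weights $\Theta$. We identify $D$ with $S\setminus T$ and give it independent uniform signs $\sigma_D$. W.h.p.,
$$\lambda_{\min}(G_E)\ge c/L,\qquad|E\setminus T|\le Cu,\qquad|E|\le C\mu^{-2},\qquad\lambda_{\min}(G_D)\ge c.\tag{10}$$
The size bounds follow from Chernoff's inequality and from $k\le\mu^{-2}$, which is implied by (3). For the last bound, the spectral projection $P$ of $G_{E\setminus T}$ onto $[0,1/2]$ satisfies
$$P_{jj}\le4\|(G_{E\setminus T}-I)e_j\|_2^2\le C/L^3,$$
so Lemma 2 applies.

*A correction with small correlations.* For $z\in\mathbb R^E$, put $v(z)=A_EG_E^{-1}\Theta z$. Then
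$$A_E'v(z)=\Theta z,\qquad\|v(z)\|_2\le C\sqrt L\,\|z\|_2.\tag{11}$$
Moreover,
$$A_j'v(z)=\sum_{i\in E}(G_E^{-1}A_E'A_j)_i\,z_i\theta_i,\qquad \|G_E^{-1}A_E'A_j\|_2\le C\sqrt L.$$
If $z$ is fixed before the weights on its support are drawn, Hoeffding's inequality gives, w.h.p.,
$$\|A'v(z)\|_\infty\le CL\|z\|_\infty.\tag{12}$$

*Certificates for single coordinates.* For each $j\le m$, take $z=(A'A_j-e_j)_E$ and $w=A_j-v(z)$. By (10)–(12), w.h.p.,
$$(A'w-e_j)_S=0,\qquad\|A'w-e_j\|_\infty\le CL\mu,\qquad\|w\|_2\le C\sqrt L.\tag{13}$$

*A certificate for the misses.* Under (M2), let $w_0=A_DG_D^{-1}\sigma_D$. Then $\|w_0\|_2\le C\sqrt u$. For $j\notin D$ we have $\|G_D^{-1}A_D'A_j\|_2\le C\mu\sqrt u$. Hoeffding's inequality in the signs gives, w.h.p.,
$$\max_{j\notin D}|A_j'w_0|\le C\mu\sqrt{uL}.$$
Let $z$ agree with $A'w_0$ on $E\cap T$ and vanish on $E\setminus T$. Given $E,D,\sigma$, the weights on $E\cap T$ are still independent and centered, so (12) applies. The vector $w=w_0-v(z)$ satisfies
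$$A_{S\cap T}'w=0,\qquad A_D'w=\sigma_D,\qquad\|A_O'w\|_\infty\le\tfrac12,\qquad\|w\|_2\le CL\sqrt u.\tag{14}$$
The third bound holds because $C\mu\sqrt u\,L^{3/2}=C\sqrt{c_0}\le1/2$ for small $c_0$.

*Transfer to sign constraints.* With the constants of (13) and (14), define
$$\mathcal K_j^\pm=\{(A'w\mp e_j)_T:\ (A'w\mp e_j)_D=0,\ \|A'w\mp e_j\|_\infty\le CL\mu,\ \|w\|_2\le C\sqrt L\}.$$
Under (M2), also define
$$\mathcal K_0=\{A_T'w:\ A_D'w=\sigma_D,\ \|A_O'w\|_\infty\le\tfrac12,\ \|w\|_2\le CL\sqrt u\}.$$
These sets are convex and depend only on $(D,\sigma)$. This pair is independent of $S\cap T$ and of $s$. Each set contains w.h.p. a vector that vanishes on $S\cap T$. Apply Lemma 1 conditionally on $(D,\sigma)$, average, and take a union bound over at most $2m+1$ sets. With probability at least $1-\mu^b$, every one of them contains a vector compatible with $s$.

*The error bound.* Let $\beta$ be as in the theorem and put $h=\beta-x$. The box constraint gives $s_ih_i\le0$. Hence $z'h_T\le0$ for every $z$ compatible with $s$. Expanding $w'Ah$ for the two certificates from $\mathcal K_j^\pm$ gives
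$$|h_j|\le C\sqrt L\,\|Ah\|_2+CL\mu\|h_O\|_1\qquad\text{for every }j.\tag{15}$$

Under (M1), the $\ell_1$ inequality gives $\|h_O\|_1\le2\|h_\Delta\|_1\le2|\Delta|\,\|h\|_\infty$. For small $c_0$, the last term of (15) is at most $\|h\|_\infty/2$, and (4) follows.

Under (M2), the $\ell_1$ inequality gives $\sigma_D'h_D+\|h_O\|_1\le0$. As in [1, Lemma 1], the certificate from $\mathcal K_0$ yields
$$w'Ah\le\sigma_D'h_D+\tfrac12\|h_O\|_1\le-\tfrac12\|h_O\|_1.$$
Thus $\|h_O\|_1\le CL\sqrt u\,\|Ah\|_2$. Substitute this in (15) and use $L^2\mu\sqrt u\le\sqrt L$ to obtain (4).

Finally, $x$ is feasible for (1), so (4) applies to every minimizer and forces it to equal $x$. ∎

## IV. Matrices That Attain the Bounds

### A. Proof of Theorem 3(a)

We construct real frames of nearly any prescribed redundancy that nearly meet the Welch bound. The last stage adapts the Steiner construction of Fickus, Mixon and Tremain [21]. Two classical facts are needed.

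- A Hadamard matrix of order $\ell+1$ exists for every prime $\ell\equiv3\pmod4$ (Paley). By the prime number theorem for progressions, for each $\eta_1>0$ and all large $K$ there is such an order in $[K,(1+\eta_1)K]$. By Dirichlet's theorem, arbitrarily large such orders are divisible by any given integer.
- If $\Gamma$ is a $d$-regular graph with $e$ edges, the complete graph $K_v$ decomposes into edge-disjoint copies of $\Gamma$ for all large $v$ with $d\mid v-1$ and $e\mid\binom v2$ (Wilson [22]).

*A matrix with the right spectrum.* Choose an odd prime $r$ and an integer $a$ so that $p'=(2a+1)/r<1$ is slightly larger than $p$. Let $P$ be the real circulant projection onto the frequencies $-a,\dots,a$ of $\mathbb Z_r$. Its diagonal entries equal $p'$, and its other entries are nonzero because $r$ is prime. Put
$$H_0=\frac{p'I-P}{1-p'}.$$
This matrix has zero diagonal and squared row norms $p'/(1-p')$. Also, $I+H_0$ is positive semidefinite of rank $(1-p')r$.

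*Equalizing the nonzero entries.* Fix a small $\eta_1>0$ and a large $K$. For each pair $\{i,j\}$, choose a Hadamard order $n_{ij}$, depending only on $|H_0(i,j)|$, with
$$K\le n_{ij}|H_0(i,j)|\le(1+\eta_1)K.$$
Let $U_i$ be a tensor product with one factor for each pair, of the order assigned to that pair. The factor is a fixed orthogonal Hadamard matrix if the pair contains $i$, and the identity otherwise. Define $H_1$ to have blocks $H_0(i,j)U_i'U_j$. It is orthogonally similar to a direct sum of copies of $H_0$, and has the same row norms.

Since $H_0$ is circulant, $n_*=\prod_{j\ne i}n_{ij}$ does not depend on $i$. For $i\ne j$, each row of $U_i'U_j$ has $(n_*/n_{ij})^2$ nonzero entries, all of magnitude $n_{ij}/n_*$. So the nonzero entries of $H_1$ have equal magnitudes up to a factor $1+\eta_1$, and their positions form a regular graph $\Gamma$. If $d$ is its degree and $\gamma$ is the largest magnitude, then
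$$d\gamma^2\le(1+\eta_1)^2\frac{p'}{1-p'}.$$

*Spreading the entries.* Let $R$ be a large Hadamard order divisible by the number of vertices of $\Gamma$, and put $v=dR+1$. Decompose $K_v$ into copies of $\Gamma$. Each vertex of $K_v$ lies in exactly $R$ copies.

Form the direct sum of one $H_1$ for each copy, and group its $m=vR$ indices by the corresponding vertex of $K_v$. The diagonal $R\times R$ blocks vanish, and every other block has exactly one nonzero entry. Conjugate by a block-diagonal matrix whose blocks are orthogonal Hadamard matrices of order $R$. The result $H$ has zero diagonal and entries of magnitude at most $\mu=\gamma/R$.

Hence $I+H$ is the Gram matrix of a matrix $A$ with unit columns, and
$$\operatorname{rank}A=(1-p')m,\qquad m\mu^2=(d+1/R)\gamma^2.$$
For $p'-p$ and $\eta_1$ small and $R$ large, the last quantity is at most $(1+\eta)p/(1-p)$. Let $R\to\infty$. A set $S$ sampled with probability $1-p$ has more than $(1-p')m$ elements with probability tending to one. Its columns are then dependent.

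*Failure of reg-mod-BP.* Choose $z_0\in\mathbb R^m$ such that $(z_0)_S\notin\operatorname{range}(A_S')$ for every dependent set $S$. This is possible because only finitely many proper subspaces must be avoided.

If $x$ is the unique minimizer, then $\ker A$ meets the cone $\{h:s_ih_i\le0\text{ for all }i\}$ only at zero. Taking polars of these polyhedral cones shows that $z_0+\operatorname{range}(A')$ contains a vector compatible with $s$. By Lemma 1, this has probability at most that of $A_S$ having independent columns, which tends to zero. ∎

### B. Proof of Theorem 3(b)

Let $(h_{ga})$ be a $\pm1$ Hadamard matrix of large order $J$, and put
$$\ell=\left\lfloor\frac{\log J}{2\log(1/q)}\right\rfloor,\qquad\mu=\frac{\sqrt\chi}{J^2}.$$
Take disjoint index sets $V_1,\dots,V_J$ of size $\ell$ and $W_1,\dots,W_J$ of size $J^3$. Define $A_i=e_i$ for $i\in\bigcup_aV_a$, and
$$A_i=\sqrt{1-J\ell\mu^2}\;e_i+\mu\sum_ah_{ga}\mathbf 1_{V_a}\qquad(i\in W_g).$$
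These are unit vectors. Their inner products are $0$, $\pm\mu$, or $J\ell\mu^2\le\mu$. Also, $m\mu^2\to\chi$.

With probability tending to one, $|S\cap W_g|\ge qJ^3/2$ for all $g$. Since $q^\ell\ge J^{-1/2}$, with probability tending to one some $V_a$ is contained in $S$. Define $z$ to equal $-1$ on this $V_a$, to equal $h_{ga}/(J\mu|S\cap W_g|)$ on each $S\cap W_g$, and to vanish elsewhere.

Orthogonality of the Hadamard columns cancels all coordinates of $Az$ in $V_1\cup\dots\cup V_J$. Therefore
$$\|Az\|_2^2\le\sum_g\frac1{J^2\mu^2|S\cap W_g|}\le\frac2{q\chi},\qquad\|z\|_2^2\ge\ell.$$
Since $\ell$ has order $L$, the claim follows. ∎

## V. Conclusions

When the constraints of reg-mod-BP are independently active with constant probability $p$ at each end, and the misses satisfy (M1) or (M2), coherence certifies recovery up to $|T|\sim p\mu^{-2}/(1-p)$. No larger constant holds for all matrices. For mod-CS, the corresponding limit has order $1/\mu$.

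The guarantee is asymptotic in $\mu$, and it holds for each fixed $T$ rather than for all $T$ simultaneously. We do not claim that the logarithmic factors in (M1) and (M2) are optimal. We have not determined the sharp threshold when the two ends of the box have different probabilities.

## Appendix

### A. Proof of Lemma 1

We replace the sign constraints by the sampling constraints one coordinate at a time. Fix the constraints on all coordinates other than $i$. The possible values of $z_i$ form an interval $J$, which may be empty. Every interval satisfies
$$\mathbf 1\{J\cap[0,\infty)\ne\emptyset\}+\mathbf 1\{J\cap(-\infty,0]\ne\emptyset\}=\mathbf 1\{J\ne\emptyset\}+\mathbf 1\{0\in J\}.$$
So the sign constraint at $i$ can be met with probability
$$p_i\mathbf 1\{J\ne\emptyset\}+(1-p_i)\mathbf 1\{0\in J\}.$$
This is also the probability that the sampling constraint at $i$ can be met. ∎

### B. Proof of Lemma 2

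The matrix Chernoff inequality [23] states the following. For independent positive semidefinite $d\times d$ matrices $X_j$ with $\|X_j\|\le\alpha$ and $\sum_j\mathbb EX_j=\lambda I$,
$$\Pr\Big(\lambda_{\min}\Big(\sum_jX_j\Big)\le\lambda/2\Big)\le de^{-\lambda/(8\alpha)}.$$
Apply it on the range of $P$, with $X_j=\mathbf 1\{j\notin S\}Pe_je_j'P$ and $\lambda=1-\kappa$. Outside the exceptional event, the coordinate projection $I_S$ satisfies $\|PI_SP\|\le1-\lambda/2$. For $h$ supported on $S$, this gives $\|Ph\|_2^2\le(1-\lambda/2)\|h\|_2^2$. Hence
$$h'G_Eh\ge\eta\|(I-P)h\|_2^2\ge\tfrac12\eta\lambda\|h\|_2^2.\qquad∎$$

### C. Proof of Lemma 3

Let $M=\sum_ja_jA_jA_j'$ and $\Lambda=e^{-\sqrt L}/\mu$. Let $\Pi$ be the spectral projection of $M$ onto $[0,\Lambda]$. Put $Y=A'\Pi A$ and $Z=G-Y$. Both are positive semidefinite. Since $a_j\ge\varepsilon$, we have $\|Y\|\le C\Lambda$.

By (6), $A_i'MA_i\le a_i+1-\varepsilon\le C$. It follows that $Z_{ii}\le\zeta:=C/\Lambda$. Moreover,
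$$\sum_ja_jY_{ij}^2=A_i'\Pi M\Pi A_i\le a_i+1-\varepsilon.$$
Since $Y_{ii}\ge1-\zeta$, we obtain
$$\sum_{j\ne i}a_jY_{ij}^2\le1-\varepsilon+2a_i\zeta\le1-\varepsilon/2.\tag{16}$$

We next show that the large entries of $Z$ have little total weight. Let $\nu=2\lfloor\sqrt L/4\rfloor$, an even integer. By the Schur product theorem, the matrix with entries $Z_{ij}^{\nu-1}$ is positive semidefinite. Its trace inner product with $G-Z$ is therefore nonnegative, so
$$\sum_{i,j}Z_{ij}^\nu\le\sum_{i,j}G_{ij}Z_{ij}^{\nu-1}\le m\zeta^{\nu-1}+\mu\sum_{i\ne j}|Z_{ij}|^{\nu-1}.$$
Young's inequality $\mu|z|^{\nu-1}\le\mu^\nu/\nu+(1-1/\nu)z^\nu$ now gives
$$\sum_{i,j}Z_{ij}^\nu\le\nu m\zeta^{\nu-1}+m^2\mu^\nu\le2m^2\mu^\nu.\tag{17}$$
The last step holds because $\nu(\zeta/\mu)^{\nu-1}\le e^{L/2+O(\sqrt L)}$, whereas $m\mu\ge ce^L$.

Let $B$ keep those off-diagonal entries of $Y$ for which $|Z_{ij}|\le2\mu$, and be zero elsewhere. Put $F=Y-I-B$. Then $|B_{ij}|\le3\mu$, and (16) gives the weighted row bound. On the discarded off-diagonal entries, $|Y_{ij}|\le\frac32|Z_{ij}|$. By (17),
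$$\|F\|_F^2\le m\zeta^2+\tfrac94(2\mu)^{2-\nu}\cdot2m^2\mu^\nu\le m\zeta^2+C2^{-\nu}m=o(\omega^2m).$$
Finally, $\|B\|\le C\Lambda+1+\|F\|_F=o(\omega\sqrt m)$. ∎

### D. Proof of Lemma 4

Expand $\|B_t\|_F^2$ as a sum over two walks of length $t$ with common endpoints. Each term has $2t$ factors from $B$, and one weight $\theta$ at each of the $2t-2$ interior positions.

Group the terms according to which of the $2t$ positions carry equal indices. There are at most $(2t)^{2t}$ such partitions. The expectation vanishes if some class contains exactly one interior position. A contributing partition thus has at most $t+1$ classes. A partition with at most $t$ classes contributes at most $C^tm^t\mu^{2t}\le C^t\le C^t\omega m$ in absolute value.

If there are $t+1$ classes, the endpoints are singletons and the interior positions are paired. The walks define a connected multigraph on the classes. It has $2t$ edges, degree two at the endpoints, and degree four elsewhere. A loop makes the contribution zero, because $B_{ii}=0$. Two cases remain.

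*Some pair of classes is joined by exactly one edge.* We argue as in the counting lemma for quasirandom graphs. Fix the indices of the other $t-1$ classes. The remaining sum has the form $\sum_{i,j}\phi_iB_{ij}\psi_j$, with $\|\phi\|_\infty\|\psi\|_\infty\le C^t\mu^{2t-1}$. The vectors $\phi,\psi$ absorb the other edges, the moments of the weights, and the exclusion of the fixed indices. The restriction $i\ne j$ can be dropped because $B_{ii}=0$. The total contribution is at most
$$m^{t-1}\cdot C^t\mu^{2t-1}m\|B\|\le C^t\omega m.$$

*Every adjacent pair is joined by at least two edges.* The underlying simple graph is connected, with $t+1$ vertices and at most $t$ edges. It is therefore a tree, and each of its edges is doubled. The degrees force the tree to be a path between the endpoints, so the two walks coincide. This single partition contributes at most
$$\sum_{i_0,\dots,i_t}B_{i_0i_1}^2a_{i_1}B_{i_1i_2}^2\cdots a_{i_{t-1}}B_{i_{t-1}i_t}^2\le m(1-\varepsilon/2)^{t-1}\cdot9m\mu^2.$$
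Adding the contributions proves (7).

For (8), the two walks share their last index, and each of the other $2t$ positions carries a weight. A contributing partition of these positions has at most $t$ classes. Bound every entry of $B$ by $3\mu$, and use $|f_if_j|\le(f_i^2+f_j^2)/2$ at the starting indices. Each partition contributes at most
$$C^t\mu^{2t}\cdot m\cdot m^{t-1}\|f\|_2^2\le C^t\|f\|_2^2.$$
Summing over the partitions proves (8). ∎

### E. Proof of Lemma 5

Put $\delta=L^{-2}$ and $t=\lceil(\log L)^2\rceil$. Define
$$Q=\sum_{j=0}^{t-1}(-\Theta B)^j,\qquad W=\Pi AQ,\qquad X=FQ-(-\Theta B)^t.$$
We have $A'W=(I+B+F)Q$ and $(I+\Theta B)Q=I-(-\Theta B)^t$. Since $\theta_i=1$ on $S$, the matrices $A'W-I$ and $X$ have the same rows in $S$.

For this choice of $t$, we have $(Ct)^{2t}=\omega^{-o(1)}$ and $(1-\varepsilon/2)^t=o(\delta)$. Note that $(\Theta B)^j=\Theta B_j$ and $B(\Theta B)^j=B_{j+1}$. Apply (7), apply (8) to each row of $F$, and sum with the triangle inequality in $L^2$. This gives
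$$\mathbb E\|Q\|_F^2+\mathbb E\|BQ\|_F^2\le Cm,\qquad\mathbb E\|FQ\|_F^2+\mathbb E\|X\|_F^2\le\delta m.$$
By Cauchy–Schwarz,
$$\mathbb E\|W\|_F^2=\mathbb E\operatorname{tr}\big(Q'(I+B+F)Q\big)\le Cm.$$

The singular value decomposition of $A_S$ shows that
$$\operatorname{tr}(G_S+\delta I)^{-1}=\min_V\big\{\|V\|_F^2+\delta^{-1}\|A_S'V-I\|_F^2\big\}.$$
Taking $V=W_S$ bounds the expected trace by $Cm$.

By eigenvalue interlacing, adding one index to $S$ changes the trace by at most $1/\delta$. McDiarmid's inequality shows that the trace exceeds its mean by $m$ with probability at most $\exp(-2m\delta^2)$. This is smaller than every fixed power of $\mu$. ∎
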